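# Almost Global and Global Homography Observers from One or Two Persistently Exciting Features per Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives two recursive homography observers whose convergence is not merely local and whose features may change in every frame. The first evolves on $\mathrm{SL}(3)$ and uses the group velocity. For every persistently exciting stream of point features, even one showing a single point at a time, it converges exponentially from almost every initial estimate and tolerates small measurement errors. The second uses only a gyroscope and two features per frame. It requires bounded viewing geometry and exciting features, for example randomly drawn ones. It requires no model of the translation and no knowledge of the plane or the camera calibration. With exact data it is almost surely exact after finitely many frames. With image noise $\varepsilon$ and an exact gyroscope, its error is $O(\varepsilon)$ in all but an expected $O(\log(1/\varepsilon))$ frames. For this second problem, both the number of features and the logarithm are optimal.

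## I. INTRODUCTION

Two views of a planar scene are related by a homography, and many robots rely on tracking this map in real time. Four point correspondences in general position determine it [2]. Under blur, occlusion or poor texture a frame may contain fewer, and they are rarely the same from one frame to the next. The estimate must then be assembled over time while the camera moves.

Observers on $\mathrm{SL}(3)$ were first driven by complete homography measurements [3]. Hamel *et al.* [4] and Hua *et al.* [1] replaced these by raw point correspondences and proved local stability for a fixed set of at least four points. Three issues remain in [1]. The stability domain is not characterized. Convergence with changing, persistently exciting features is expected but not proved. When the linear velocity is unmeasured, a motion model is imposed, and divergence with fewer than four features is regarded as nearly unavoidable. Later work added line features [5], models of periodic motion [6], an equivariant filter using linear velocity measurements [7], and Bayesian filters built on the motion model of [1], see [8]. To our knowledge, the published convergence proofs for these feature-based observers are local. Algebraic solvers that use fewer than four points rely on further information, such as feature scale and orientation [9] or the plane normal [10].

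In this paper we address the three issues with two new observers.

The first has the same form as the observer of [1], with a different innovation and one auxiliary $3\times3$ matrix. When the group velocity is known, it converges almost globally under persistent excitation, for any bounded gains (Theorem 1). The initial errors that fail form one copy of the set of half-turns over each positive definite polar factor. This extends to $\mathrm{SL}(3)$ the known picture for attitude filters on $\mathrm{SO}(3)$ [11], [12].

The second treats the usual robotic situation, in which only a gyroscope is available. It rests on a constraint between two features from which the translation cancels. If the geometry is bounded and the features are drawn in a non-degenerate random way, it converges for *every* camera motion, without an initial guess (Theorem 2). This includes motions that never reveal the plane or the calibration.

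Several tools are borrowed. The auxiliary matrix is an online version of Hartley's normalization [14], and auxiliary states have given almost global observers on other groups, as in [13]. Equation (7) is a weighted continuous-time form of Tyler's iteration [15]. We study it in Hilbert's projective metric, as is done for linear systems in [16], with a rank argument in the spirit of operator scaling [17]. Section IV uses a dual of the skew-symmetry test relating homographies and fundamental matrices [2], and the exchange rule for barycentric spanners [18].

The paper has six sections. Section II fixes notation. Section III treats the observer on $\mathrm{SL}(3)$, and Section IV the gyroscope-only observer. Section V proves lower bounds, and Section VI concludes.

## II. PRELIMINARY MATERIAL

### A. Notation

We write $\|\cdot\|$ for the Frobenius norm, $\mathrm{sym}X=(X+X^\top)/2$, and $\preceq$ for the semidefinite order. The matrix $x_\times$ represents the cross product with $x$, and $\pi_x=I-xx^\top$ for a unit vector $x$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameters listed in each section.

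### B. Projections and homographies

Let the scene plane be $\eta^\top\mathring P=1$ in the reference frame. Let $R$ be the attitude of the gyroscope frame and $\xi$ the position of the optical centre, with $\eta^\top\xi<1$. The reference and current cameras have constant calibration matrices $\mathring K$ and $K$ of positive determinant, where $K$ includes the rotation from the gyroscope to the camera.

As in [1], image points are represented by unit vectors. A scene point has reference image $\mathring p=\mathring K\mathring P/|\mathring K\mathring P|$ and current image
$$p=\frac{G\mathring p}{|G\mathring p|},\qquad G=KR^\top(I-\xi\eta^\top)\mathring K^{-1}.\tag{1}$$
The homography is $H=(\det G)^{1/3}G^{-1}\in\mathrm{SL}(3)$. The error of an estimate $\hat H$ is $E=\hat HH^{-1}$.

## III. ALMOST GLOBAL OBSERVER DESIGN ON SL(3)

### A. Kinematics and measurements

Let $\dot H=HU$, and let $\hat U$ be the measured velocity, where $U,\hat U\in\mathfrak{sl}(3)$ are locally integrable. At time $t$ we are given reference features $\mathring p_i(t)$, their measured images $p_i(t)$, and gains $k_i(t)\ge0$ with $\sum_ik_i\le\bar k$. An absent feature has gain zero. All these signals are measurable functions of time that do not depend on the estimate. Put
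$$z_i=\frac{Hp_i}{|Hp_i|},\qquad D=H(U-\hat U)H^{-1},$$
and suppose that $|z_i-\mathring p_i|\le\varepsilon$ and $\|D\|\le\varepsilon$. Exact data correspond to $\varepsilon=0$.

**Assumption 1 (persistent excitation).** There are $T,\delta>0$ such that, for all $t\ge0$ and $X\in\mathfrak{sl}(3)$,
$$\int_t^{t+T}\sum_ik_i\,|\pi_{\mathring p_i}X\mathring p_i|^2\,ds\ge\delta\|X\|^2.\tag{2}$$

Call four points *consistent* if no three are collinear. A matrix with four consistent eigenvectors is scalar. Hence (2) holds in the setting of [1], and also when four consistent points are shown periodically, one at a time.

### B. Observer design

Choose any $\lambda>0$ and $W(0)\succ0$, and write $|x|_W^2=x^\top W^{-1}x$. The observer is
$$\dot W=-\lambda W+\sum_ik_i\mathring p_i\mathring p_i^\top,\qquad \dot{\hat H}=\hat H\hat U-\Delta\hat H,\tag{3}$$
with innovation
$$\Delta=\frac12\sum_ik_i(e_i-\mathring p_i)(e_i+\mathring p_i)^\top W^{-1},\qquad e_i=\frac{|\mathring p_i|_W}{|\hat Hp_i|_W}\hat Hp_i.\tag{4}$$
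Since $|e_i|_W=|\mathring p_i|_W$, the matrix $\Delta$ is traceless and $\hat H$ stays in $\mathrm{SL}(3)$. For $W=I$, (4) agrees to first order with the innovation of [1]. The error obeys
$$\dot E=-\Delta E-ED.\tag{5}$$
In the rest of this section Assumption 1 is in force, and constants depend only on $T,\delta,\bar k,\lambda,W(0)$.

The purpose of (4) is that the non-compact part of the error satisfies a closed equation.

**Lemma 1.** *For all $t\geq 0$ and $x\in\mathbb R^3$,*
$$\int_t^{t+T}\sum_ik_i(x^\top\mathring p_i)^2ds\ge\delta|x|^2,\qquad cI\preceq W(t)\preceq CI.\tag{6}$$
*Solutions of (5) exist for all $t\ge0$. With $w_i=k_i|\mathring p_i|_W^2$, the matrix $V=E^{-1}WE^{-\top}$ satisfies*
$$\dot V=DV+VD^\top-\lambda V+\sum_iw_i\frac{z_iz_i^\top}{z_i^\top V^{-1}z_i}.\tag{7}$$

*Proof.* Taking $X=ux^\top$ in (2), with $u$ a unit vector orthogonal to $x$, gives the first inequality. The bounds on $W$ follow by variation of constants. Thus $\Delta$ is bounded and solutions are complete. Next,
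$$\Delta W+W\Delta^\top+\dot W=-\lambda W+\sum_ik_ie_ie_i^\top.$$
Differentiate $V$ and use $E^{-1}e_i=z_i|\mathring p_i|_W/|Ez_i|_W$ and $|Ez_i|_W^2=z_i^\top V^{-1}z_i$. This gives (7). ∎

Equation (7) has a comparison principle. Given a positive definite solution $V'$, set $u_i=V'^{-1}z_i/(z_i^\top V'^{-1}z_i)$ and
$$\mathcal L_tZ=DZ+ZD^\top-\lambda Z+\sum_iw_i(u_i^\top Zu_i)z_iz_i^\top.$$
The first three terms generate congruences, and the last maps the positive semidefinite cone into itself. By the Duhamel series, the transition operator $\Phi$ of $\mathcal L_t$ preserves that cone.

Since $u_i^\top z_i=1$, the Cauchy–Schwarz inequality gives $u_i^\top Vu_i\ge1/(z_i^\top V^{-1}z_i)$, with equality for $V=V'$. For any positive definite solution $V$ and any $\mu>0$, the matrix $Z=\mu V'-V$ therefore satisfies $\dot Z\succeq\mathcal L_tZ$. Hence
$$Z(t)\succeq\Phi(t,t_0)Z(t_0).\tag{8}$$
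When $\varepsilon=0$, the matrix $V'=W$ solves (7). Let $\Phi^0$ denote the corresponding operator.

**Lemma 2.** *For all $t\ge0$ and $Z\succeq0$, one has $\Phi^0(t+2T,t)Z\succeq c\|Z\|I$.*

*Proof.* Suppose not. Then there are times $t_j$ and matrices $Z_j\succeq0$ of unit norm for which the least eigenvalue of $\Phi^0(t_j+2T,t_j)Z_j$ tends to zero.

Shift each interval to $[0,2T]$ and encode its features by the measure $\sum_ik_i(s)\,\mathrm{Dirac}_{\mathring p_i(s)}(dp)\,ds$ on $[0,2T]\times\mathbb S^2$. Along a subsequence these measures converge weakly to some $\nu=\nu_s(dp)\,ds$, with $\nu_s(\mathbb S^2)\le\bar k$. The matrix functions are equi-Lipschitz, so we may also assume that they converge uniformly. The limit satisfies (2) on $[0,T]$ and on $[T,2T]$, the bounds on $W$ in (6), and
$$\dot W=-\lambda W+\int pp^\top d\nu_s,\qquad \dot Z=-\lambda Z+\int\frac{p^\top W^{-1}ZW^{-1}p}{p^\top W^{-1}p}\,pp^\top d\nu_s.$$
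Moreover $Z\succeq0$, $Z(0)\ne0$, and $Z(2T)$ is singular.

The matrix $e^{\lambda s}Z(s)$ is non-decreasing, so its kernels are nested and its rank is always 1 or 2. On one of the two half-intervals its kernel is therefore a fixed proper nonzero subspace $\mathcal K$. Let the columns of $B$ be a basis of $\mathcal K$. Since $B^\top ZB=0$ there, the equation for $Z$ shows that, $\nu$-almost everywhere on this half-interval,
$$p\in\mathcal K^\perp\quad\text{or}\quad p\in W(s)\mathcal K.$$
In both cases $pp^\top B=WB(B^\top WB)^{-1}B^\top pp^\top B$. Thus $Y=WB$ satisfies $\dot Y=YA(s)$ with $A$ bounded, and its range $W(s)\mathcal K$ is constant.

Consequently almost all features lie in one of two fixed complementary subspaces, $\mathcal K^\perp$ and $W\mathcal K$. Let $X\ne0$ be the traceless part of the projection onto one along the other. Almost every feature is an eigenvector of $X$, which contradicts (2). ∎

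Let $\mu_-\le\mu_+$ be the extreme eigenvalues of $W^{-1}V$, and put $\chi=\mu_+/\mu_--1$.

**Lemma 3.** *If $\varepsilon\le c$, then every solution of (5) satisfies, for $t\ge t_0\geq 0$,*
$$\chi(t)\le Ce^{-c(t-t_0)}\chi(t_0)+C\varepsilon.$$

*Proof.* Let $V'$ solve (7) with $V'(t_0)=W(t_0)$, and put $t_1=t_0+2T$. On $[t_0,t_1]$, Gronwall's inequality gives $V'=W+O(\varepsilon)$ and then $\Phi=\Phi^0+O(\varepsilon)$. For small $\varepsilon$, Lemma 2 therefore holds for $\Phi(t_1,t_0)$ as well.

Evaluate $\mu_\pm$ at $t_0$. By (8), applied also with $V$ and $V'$ exchanged,
$$\mu_-V'\preceq V\preceq\mu_+V'\quad\text{on }[t_0,t_1].\tag{9}$$
The matrix $\mu_+V'-V$ has norm at least $c(\mu_+-\mu_-)$ at $t_0$. By (8) and Lemma 2,
$$V(t_1)\preceq\big(\mu_+-c(\mu_+-\mu_-)\big)V'(t_1).$$
It follows that
$$1+\chi(t_1)\le(1+C\varepsilon)\big(1+(1-c)\chi(t_0)\big),$$
and so $\chi(t_1)\le(1-c/2)\chi(t_0)+C\varepsilon$ for small $\varepsilon$. Iterate this inequality, and use (9) at intermediate times. ∎

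It remains to study the rotational part of the error. Define $L$ by $\dot L=-\frac12L\dot WW^{-1}$ and $L(0)=W(0)^{-1/2}$. Then $LWL^\top=I$, so $L$ and $L^{-1}$ are bounded. With $b_i=L\mathring p_i$,
$$\dot L=\frac12\Big(\lambda I-\sum_ik_ib_ib_i^\top\Big)L.\tag{10}$$
Take the polar decomposition
$$LEL^{-1}=\tilde RS,\qquad\tilde R\in\mathrm{SO}(3),\quad S\succ0,\quad\det S=1.\tag{11}$$
We have $S^{-2}=LVL^\top$. Hence $S(t)$ is determined by $S(0)$, and $\|S-I\|\le\sqrt3\,\chi$.

**Lemma 4.** *The rotation $\tilde R$ is represented by $q/|q|$, where the quaternion $q=(q_0,v)$ solves a linear equation*
$$\dot q=\left[\begin{pmatrix}0&0\\0&-P(t)\end{pmatrix}+N(t)\right]q,\qquad P=\frac12\sum_ik_i(|b_i|^2I-b_ib_i^\top).\tag{12}$$
*The matrix $N(t)$ does not depend on $\tilde R(0)$, and $\|N\|\le C(\|S-I\|+\varepsilon)$ whenever $\|S-I\|\le1/2$. There is a constant $c_1\in(0,1/4)$ such that solutions of $\dot v=-Pv$ satisfy $|v(t+T)|\le(1-4c_1)|v(t)|$.*

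*Proof.* Put $s_i=|b_i|SLz_i/|SLz_i|$, so that $Le_i=\tilde Rs_i$. Equations (4), (5) and (10) give
$$\frac{d}{dt}(\tilde RS)=\frac12\sum_ik_i(\tilde Rs_i\times b_i)_\times\tilde RS+\tilde RY,$$
$$Y=\frac12\sum_ik_i(Sb_ib_i^\top-s_is_i^\top S)-SLDL^{-1}.$$
Because $\dot S$ is symmetric,
$$\dot{\tilde R}=\frac12\sum_ik_i(\tilde Rs_i\times b_i)_\times\tilde R+\tilde R\omega_\times,\qquad\omega_\times S+S\omega_\times=Y-Y^\top.$$
Thus $s_i$ and $\omega$ depend only on $t$ and $S$. For $\|S-I\|\le1/2$, both $s_i-b_i$ and $\omega$ are $O(\|S-I\|+\varepsilon)$.

Identify vectors with pure quaternions. Then $(\tilde Rs)q=qs$, and hence
$$(\tilde Rs\times b)\,q=-bqs-(b^\top\tilde Rs)\,q.$$
Adding a real multiple of $q$ to $\dot q$ does not affect $q/|q|$. We may therefore take
$$\dot q=-\frac14\sum_ik_i\big(b_iqs_i+|b_i|^2q\big)+\frac12q\omega.$$
For $s_i=b_i$ and $\omega=0$ this reads $\dot q_0=0$, $\dot v=-Pv$. This proves (12) and the claims on $N$.

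Now fix a unit vector $x$ and put $h^2=\int_t^{t+T}\sum_ik_i(b_i^\top x)^2ds$. By (10), the vector $\psi(s)=e^{-\lambda(s-t)/2}L(s)^\top x$ varies by at most $Ch$ on $[t,t+T]$. Also $|\mathring p_i^\top\psi|\le|b_i^\top x|$. Applying (6) to $\psi(t)$ gives $h\ge c$. Choosing $x$ orthogonal to any given vector, we obtain $\int_t^{t+T}P\,ds\succeq cI$.

Finally, along $\dot v=-Pv$ put
$$g^2=\int_t^{t+T}v^\top Pv\,ds=\tfrac12\big(|v(t)|^2-|v(t+T)|^2\big).$$
The vector $v$ varies by at most $Cg$ on the interval. Hence $c|v(t)|^2\le\int_t^{t+T} v(t)^\top P(s)v(t)\,ds\le Cg^2$, which is the last claim. ∎

**Theorem 1.** *Consider the observer (3)–(4) under Assumption 1. There are constants $\varepsilon_0,c,C>0$, with $C\varepsilon_0<c$, such that the following holds for $\varepsilon\le\varepsilon_0$. Write $W(0)^{-1/2}E(0)W(0)^{1/2}=\tilde R_0S_0$ in polar form. For each $S_0$ there is a rotation $R_*(S_0)$ such that:*

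1. *If $\mathrm{tr}(R_*^\top\tilde R_0)\ne-1$, then, for some $C_0$ depending on the solution,*
$$\|E(t)-I\|\le C_0e^{-ct}+C\varepsilon\qquad(t\ge0).$$
2. *If $\mathrm{tr}(R_*^\top\tilde R_0)=-1$, then $\limsup_{t\to\infty}\|E(t)-I\|\ge c$. These initial errors form a set of Haar measure zero.*

*For $\varepsilon=0$, the equilibrium $E=I$ is uniformly locally exponentially stable and almost globally attractive.*

*Proof.* Fix $S_0$ and let $t_j=t_0+jT$. Measure quaternions in the norm $\max(|q_0|,|v|)$. By Lemmas 3 and 4, for $t_0$ large the transition matrix of (12) from $t_j$ to $t_{j+1}$ differs from $\mathrm{diag}(1,\Psi_j)$ by an operator of norm
$$h_j\le C_0e^{-ct_j}+C\varepsilon,$$
where $|\Psi_jv|\le(1-4c_1)|v|$. Choose $\varepsilon_0$ small and $t_0$ large so that $h_j\le c_1$ for all $j$.

Consider the open cone $|v|<|q_0|$ at the times $t_j$. Inside it, one step multiplies $|q_0|$ by at least $1-c_1$, and the slope $r_j=|v(t_j)|/|q_0(t_j)|$ satisfies
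$$r_{j+1}\le\frac{(1-4c_1)r_j+h_j}{1-c_1}\le(1-3c_1)r_j+2h_j.\tag{13}$$
The cone is therefore invariant. By (13), Lemma 3 and (11), a solution that enters it satisfies the estimate in 1) at the times $t_j$, and by (12) at all times.

A solution that never enters the cone has $|v(t_{j+1})|\le(1-3c_1)|v(t_j)|$. A solution that enters decays no faster than $(1-c_1)^j$. The solutions that never enter are thus exactly those bounded by a multiple of $(1-3c_1)^j$. They form a proper linear subspace.

For each $j$, the solutions with $q_0(t_j)=0$ form a hyperplane and have not entered by time $t_j$. Since the cone is open, any limit of these hyperplanes consists of solutions that never enter. The subspace is therefore a hyperplane $\{q(0)\perp q_*\}$.

Let $R_*$ be the rotation represented by $q_*$. For unit quaternions, $\mathrm{tr}(R_*^\top\tilde R_0)=4\langle q_*,q(0)\rangle^2-1$. On the hyperplane, $\tilde R(t_j)$ has angle at least $\pi/2$ for every $j$. This proves the dichotomy. The exceptional set is Borel and null for each $S_0$, hence null by Fubini's theorem.

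If $\varepsilon=0$ and $E(t_0)$ is close to $I$, for an arbitrary $t_0$, then $q(t_0)$ is already in the cone. Moreover $r_0\le C\|E(t_0)-I\|$ and $h_j\le Ce^{-cjT}\|E(t_0)-I\|$. Inequality (13) and Lemma 3 then give uniform local exponential stability. ∎

**Remark 1.** For constant features and gains, take $W=\lambda^{-1}\sum_ik_i\mathring p_i\mathring p_i^\top$. The observer then has no auxiliary dynamics, and with exact data its error system is autonomous. It is almost globally asymptotically stable under exactly the hypotheses of the local result [1, Th. 1].

**Remark 2.** Assumption 1 is necessary in the following sense. Suppose that $\dot E=-\Delta E$ is uniformly locally exponentially stable, with $\|\Delta\|\le C\sum_ik_i|\pi_{\mathring p_i}E\mathring p_i|$ near $I$. Start at time $t$ from the unit-determinant multiple of $I+sX$, with $X\in\mathfrak{sl}(3)$, $\|X\|=1$ and $s$ small. For a suitable fixed $T$, stability forces $\|E(t+T)-E(t)\|\ge s/4$. Gronwall's inequality bounds this displacement by $C_Ts$ times the square root of the integral in (2). Hence (2) holds.

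**Remark 3.** With exact $U$, one could also recover $H$ up to scale by linear estimation in $\mathbb R^9$, in the spirit of [19]. Theorem 1 shows that it is not necessary to leave the group. For a calibrated camera aligned with a gyroscope measuring $\Omega$, one may take $\hat U=\Omega_\times$. If $H$ is bounded and the translation is slow enough, the asymptotic error is then at most proportional to the speed, from almost every initial estimate.

## IV. APPLICATION TO ROBOTIC SYSTEMS WITH A GYROSCOPE ONLY

In [1] the unmeasured velocity is estimated by an integrator with gain $k_I$. Persistent excitation alone does not make that loop stable. For a camera resting at the reference pose, each mode of the linearized error obeys
$$\dot x=-hx+g,\qquad\dot g=-k_Ihx,$$
with $h>0$ when four fixed consistent points are visible and $h=0$ when none is. Alternate a short visible phase, with transition matrix $\Psi$, and a blind phase of length $\ell$. The period map has trace $\mathrm{tr}\,\Psi+\ell\Psi_{21}$ with $\Psi_{21}\ne0$, so it is unstable for large $\ell$. We therefore eliminate the translation instead of estimating its velocity.

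### A. Measurements and assumptions

Frames are indexed by $m=0,1,\dots$, with poses $(R_m,\xi_m)$ and matrices $G_m$ given by (1). The quantities $K,\mathring K,\eta,R_m,\xi_m$ are all unknown.

Frame $m$ contains a finite, possibly empty, list of *pairs* $(x,x')$ of reference features. A pair spans the line $l=x\times x'$. Its measured images are unit vectors $y,y'$ within $\varepsilon$ of the true images $\bar y,\bar y'$. Integrating the gyroscope from an arbitrary initial attitude gives $Q_m\in\mathrm{SO}(3)$ with
$$\|Q_{m+1}R_{m+1}^\top-Q_mR_m^\top\|\le\gamma.$$
The bounds $\varepsilon$ and $\gamma$ are known. Let $a=\mathring K^{-\top}\eta/|\mathring K^{-\top}\eta|$, which represents the horizon of the plane in the reference image.

**Assumption 2 (bounded geometry).** For a known $\kappa\ge1$, the norms of $K,\mathring K^{-1},G_m,G_m^{-1}$ are at most $\kappa$, and every pair satisfies $a^\top x,\ a^\top x',\ |l|\ge1/\kappa$.

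Let $\mathcal F_m$ be the $\sigma$-field generated by the unknown constants, everything preceding frame $m$, and $R_m,\xi_m,Q_m$.

**Assumption 3 (excitation).** One of the following holds for some $\delta>0$.

(a) For every $m$ and every $\mathcal F_m$-measurable symmetric matrix $\Sigma$, with conditional probability at least $\delta$ given $\mathcal F_m$, frame $m$ contains a pair with $|l^\top\Sigma l|\ge\delta\|\Sigma\|$. In this case put $T=1$.

(b) There is an integer $T$ such that, for every $m$ and every linear map $\theta$ on $\mathbb R^{3\times3}$, some pair in some frame $j\in[m,m+T)$ satisfies
$$|l^\top G_j^{-1}\theta(Q_j)l|\ge\delta\,\|\mathrm{sym}(G_m^{-1}\theta(Q_m))\|.$$

Condition (b) is a deterministic condition on the features and the motion together. Condition (a) concerns only the features, and it allows the motion to be chosen adversarially from the past. It says that the feature lines do not concentrate on the tangents of a conic.

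For example, (a) holds when each frame shows two of four consistent points, chosen uniformly and independently of $\mathcal F_m$. In suitable coordinates the six lines are $\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is the standard basis. No nonzero quadratic form vanishes on all six.

In this section constants depend only on $\kappa,\delta,T$.

### B. Elimination of the translation

Since $\eta^\top\mathring K^{-1}a_\times=0$, equation (1) gives
$$G_ma_\times=KR_m^\top\mathring K^{-1}a_\times.\tag{14}$$
This matrix sends a reference line to its vanishing point in the current image. It does not involve $\xi_m$.

Let $\Theta$ be the 81-dimensional space of linear maps on $\mathbb R^{3\times3}$. Give it $\sqrt3$ times the Hilbert–Schmidt norm, so that $\|\theta(Q)\|\le|\theta|$ for rotations $Q$. Put $\rho=6\kappa^{14}$ and
$$\theta_m^*(X)=3\kappa^{12}\,KX^\top Q_mR_m^\top\mathring K^{-1}a_\times.$$
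Then $|\theta_m^*|\le\rho$ and $|\theta_{m+1}^*-\theta_m^*|\le\rho\gamma$. By (14), $\theta_m^*(Q_m)=3\kappa^{12}G_ma_\times$.

Each pair in frame $m$ defines three known linear functionals on $\Theta$, of norm at most one:
$$\phi(\theta)=(y\times y')^\top\theta(Q_m)l,\qquad\alpha(\theta)=y^\top\pi_{y'}\theta(Q_m)l,\qquad\alpha'(\theta)=-y'^\top\pi_y\theta(Q_m)l.$$
They differ in norm by at most $2\varepsilon$ from their noise-free versions $\bar\phi,\bar\alpha,\bar\alpha'$. From now on we suppose $\varepsilon\le1/(4\rho)$.

**Lemma 5.** *Under Assumption 2, every pair in frame $m$ satisfies*
$$|\phi(\theta_m^*)|\le2\rho\varepsilon,\qquad\alpha(\theta_m^*)\ge2,\qquad\alpha'(\theta_m^*)\ge2.$$
*Moreover, $|\bar\phi(\theta)|\ge c\,|l^\top G_m^{-1}\theta(Q_m)l|$ for all $\theta\in\Theta$.*

*Proof.* Write $G=G_m$. For every vector $b$,
$$Gb_\times l=(b^\top x')Gx-(b^\top x)Gx'.\tag{15}$$
Taking $b=a$ gives $\bar\phi(\theta_m^*)=0$ and
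$$\bar\alpha(\theta_m^*)=3\kappa^{12}(a^\top x')\,|Gx|\,|\bar y\times\bar y'|^2\ge3,$$
because $|\bar y\times\bar y'|\ge\kappa^{-5}$. The same bound holds for $\bar\alpha'$. Noise changes each value by at most $2\rho\varepsilon\le1/2$. The last claim follows from $Gx\times Gx'=(\det G)G^{-\top}l$. ∎

Given $\theta$ and one pair of frame $m$, define the *read-out* as follows. Let $X$ be a unit-norm minimizer of the quadratic form
$$J(X)=\|\mathrm{sym}(X\theta(Q_m))\|^2+|x\times Xy|^2+|x'\times Xy'|^2.\tag{16}$$
Return $\hat H=X/(\det X)^{1/3}$, or $I$ if $X$ is singular. Here and below, ties are broken by a fixed rule.

The next lemma is the reason why the motion need not be exciting. It does not require $\theta$ to be close to a multiple of $\theta_m^*$.

**Lemma 6.** *Under Assumption 2, let $|\theta|\le\rho$, and suppose that $\alpha(\theta),\alpha'(\theta)\ge1$ for the pair used in (16). Put $s=\|\mathrm{sym}(G_m^{-1}\theta(Q_m))\|$. If $s+\varepsilon\le c$, then*
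$$\|\hat HH_m^{-1}-I\|\le C(s+\varepsilon).$$

*Proof.* Write $G=G_m$ and $G^{-1}\theta(Q_m)=b_\times+\Sigma$, with $\Sigma$ symmetric, $\|\Sigma\|=s$ and $|b|\le C$. By (15),
$$\tfrac12\le\bar\alpha(\theta)=(b^\top x')\,|Gx|\,|\bar y\times\bar y'|^2+O(s).$$
Thus $b^\top x'\ge c$, and likewise $b^\top x\ge c$. Consider the linear map
$$\mathcal A(Y)=\big(\mathrm{sym}(Yb_\times),\ x\times Yx,\ x'\times Yx'\big).$$
If $\mathcal A(Y)=0$, then $Yb_\times$ is skew and annihilates $b$, so it equals $\mu b_\times$ for some $\mu$. Hence $Y=\mu I+zb^\top$ for some vector $z$. The other two conditions make $z$ parallel to both $x$ and $x'$, so $z=0$.

The kernel of $\mathcal A$ is therefore $\mathbb RI$. The triples $(b,x,x')$ range over a compact set on which this argument applies, so
$$|\mathcal A(Y)|\ge c\,\mathrm{dist}(Y,\mathbb RI).$$

The matrix $G^{-1}/\|G^{-1}\|$ gives $J^{1/2}\le C(s+\varepsilon)$, and so does the minimizer $X$. For $Y=XG$ this implies $|\mathcal A(Y)|\le C(s+\varepsilon)$. Since $\|Y\|\ge1/\kappa$, we obtain $Y=\mu(I+O(s+\varepsilon))$ with $\mu\ne0$. Finally, $\hat HH_m^{-1}=Y/(\det Y)^{1/3}$. ∎

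### C. Observer with unknown translation

First let $\varepsilon>0$. The state consists of $\theta_m\in\Theta$ and a basis $\mathcal B_m$ of 81 linear functionals on $\Theta$. Start with any $|\theta_0|\le\rho$, for instance zero. Let $\mathcal B_0$ be $\varepsilon$ times an orthonormal basis. At frame $m$:

1. If the frame contains a pair, output the read-out $\hat H_m$ of $\theta_m$ and the first pair.
2. For each pair in turn, expand its functional $\phi$ in the current basis. Let $g$ be the largest absolute value of a coefficient. If $g>2$, exchange the corresponding basis element for $\phi$.
3. Multiply all basis elements by $2\varepsilon/(2\varepsilon+\gamma)$ to obtain $\mathcal B_{m+1}$.
4. Let $\theta_{m+1}$ be the Euclidean projection of $\theta_m$ onto the convex set $\mathcal C_m$ defined by
$$|\theta|\le\rho,\qquad|\beta(\theta)|\le2\rho\varepsilon\ \ (\beta\in\mathcal B_{m+1}),\qquad\alpha(\theta),\alpha'(\theta)\ge2\ \ \text{(pairs of frame }m).$$

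For exact data, $\varepsilon=\gamma=0$, start with $\mathcal B_0$ empty. Replace steps 2 and 3 by adjoining each $\phi$ that is not yet in the span of the list. In both cases the size of the state is bounded independently of time.

Let $\mathcal N_N(\tau)$ be the number of frames $m<N$ that contain a pair and have $\|\hat H_mH_m^{-1}-I\|>\tau$.

**Theorem 2.** *Under Assumptions 2 and 3 the observer is well defined, and there is $C=C(\kappa,\delta,T)$ such that the following holds.*

1. *If $\varepsilon=\gamma=0$, then $\mathbb E\,\mathcal N_\infty(0)\le C$. In particular, almost surely $\hat H_m=H_m$ in all but finitely many frames that contain a pair.*
2. *If $0<\varepsilon\le1/(4\rho)$, then for all $N\geq 1$ and $C\varepsilon\le\tau\le1$,*
$$\mathbb E\,\mathcal N_N(\tau)\le C\,\frac{\log(1/\varepsilon)+N\gamma/\varepsilon}{\log(\tau/\varepsilon)}.\tag{17}$$

*Proof.* We begin with 2).

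*Feasibility.* All stored functionals have norm at most one. We claim that $|\beta(\theta_m^*)|\le2\rho\varepsilon$ for $\beta\in\mathcal B_m$. This holds for $m=0$, and Lemma 5 shows that it survives step 2. Passing to $\theta_{m+1}^*$ adds at most $\rho\gamma$, which step 3 compensates. This proves the claim. It also shows, with Lemma 5, that $\theta_m^*\in\mathcal C_m$.

*Sign conditions.* Call a frame irregular if its first pair has $\alpha(\theta_m)<1$ or $\alpha'(\theta_m)<1$. In such a frame $|\theta_{m+1}-\theta_m|\ge1$. Projection onto a convex set containing $\theta_m^*$ gives
$$|\theta_{m+1}-\theta_{m+1}^*|^2\le|\theta_m-\theta_m^*|^2-|\theta_{m+1}-\theta_m|^2+4\rho^2\gamma.$$
At most $4\rho^2(1+N\gamma)$ of the first $N$ frames are therefore irregular. This is bounded by the right side of (17), since $\log(\tau/\varepsilon)\le\log(1/\varepsilon)\le1/\varepsilon$.

*Exchanges.* Let $\Lambda_m$ be the sum of $\log g$ over the exchanges made in frames $m,\dots,m+T-1$. The absolute determinant of the basis starts at $\varepsilon^{81}$ and is multiplied by $g$ at each exchange. By Hadamard's inequality it never exceeds one. Accounting for step 3,
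$$\sum_{m<N}\Lambda_m\le81\,T\Big(\log\frac1\varepsilon+\frac{(N+T)\gamma}{2\varepsilon}\Big).\tag{18}$$

Now keep $\theta_m$ fixed and follow $u=\max_\beta|\beta(\theta_m)|$ as the basis changes during these $T$ frames. Initially $u\le2\rho\varepsilon$. A functional that causes no exchange has $|\phi(\theta_m)|\le162u$. One that does has $|\phi(\theta_m)|\le81gu\le g^8u$. Step 3 does not increase $u$. Thus every pair in these frames satisfies
$$|\bar\phi(\theta_m)|\le|\phi(\theta_m)|+2\rho\varepsilon\le C\varepsilon e^{8\Lambda_m}.\tag{19}$$

*Counting.* The variable $s_m=\|\mathrm{sym}(G_m^{-1}\theta_m(Q_m))\|$ is $\mathcal F_m$-measurable. By Lemma 6, if $\tau/\varepsilon$ is large enough, a frame that is not irregular and has error above $\tau$ has $s_m\ge c\tau$.

Suppose that $s_m\ge c\tau$. By Assumption 3 and Lemma 5, with conditional probability at least $\delta$ (we may take $\delta\le1$), some pair in frames $m,\dots,m+T-1$ has $|\bar\phi(\theta_m)|\ge c'\tau$. By (19), this implies $\Lambda_m\ge\frac1{16}\log(\tau/\varepsilon)$ once $\tau/\varepsilon$ exceeds a constant. Consequently
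$$\frac\delta{16}\log\frac\tau\varepsilon\sum_{m<N}\mathbb P(s_m\ge c\tau)\le\mathbb E\sum_{m<N}\Lambda_m.$$
Together with (18), this proves (17).

For 1), Lemma 5 again gives feasibility and at most $4\rho^2$ irregular frames. In any other frame, Lemma 6 shows that $s_m=0$ implies $\hat H_m=H_m$. If $s_m>0$, then with conditional probability at least $\delta$ some $\phi$ in frames $m,\dots,m+T-1$ does not vanish at $\theta_m$, so the stored list grows. It can grow at most 81 times. Hence $\sum_m\mathbb P(s_m>0)\le81T/\delta$. ∎

**Remark 4.** For $\gamma=0$, the bound (17) does not depend on $N$. Almost surely the error is then eventually at most $C\varepsilon$ in every frame containing a pair, however fast the camera moves. Gyroscope noise and bias enter through $\gamma$. They add an expected fraction $O(\gamma/\varepsilon)$ of less accurate frames.

## V. LIMITS OF PERFORMANCE

The following bounds apply to every causal estimator, whatever its memory, and whether or not it is randomized. They hold even when $K=\mathring K=R_m=Q_m=I$ and the estimator knows this.

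**Proposition 1.**

1. *(One feature is not enough.) Let $\eta=\mathbf e_3$, and let the $\xi_m$ be independent and uniform in the ball of radius $r\le1/2$ about the origin. Suppose each frame contains one exactly measured feature, chosen independently of the motion. Then $\mathbb P(\|E_m-I\|\le\tau)\le C\tau/r$ for all $m$ and $\tau\le1/2$, with $C$ absolute.*
2. *(No fixed sequence of pairs serves all motions.) Fix one pair per frame, with $\mathbf e_3^\top x,\mathbf e_3^\top x',|l|\ge1/\kappa$. There are two planes and motions with bounded geometry that give identical exact data, while their homographies stay a positive distance apart.*
3. *(The logarithm is necessary.) Let $0<\varepsilon\le\tau\le1/2$. For every estimator there is an instance with one pair per frame, satisfying Assumptions 2 and 3(a) with absolute constants, such that*
$$\mathbb E\,\mathcal N_\infty(\tau)\ge\frac1{12}\left(\frac{\log(1/\varepsilon)}{\log(33\tau/\varepsilon)}-2\right).$$

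*Proof.* 1) Condition on the past, the current feature and the estimator's internal randomness. Let $\mathring P$ be the scene point, so $|\mathring P|\ge1$. The estimate depends on $\xi_m$ only through the ray from $\mathring P$ that contains it.

Dividing $H^{-1}$ by its $(1,1)$ entry gives $I-\xi\mathbf e_3^\top$. Hence two positions for which the same estimate has error at most $\tau$ are within $C\tau$ of each other. The successful positions thus meet each ray in a set of length at most $C\tau$. In polar coordinates about $\mathring P$, their volume is at most $C\tau r^2$. Divide by the volume of the ball.

2) Take $\eta=\mathbf e_3$ and $\eta'=\mathbf e_3+\mathbf e_1/(2\kappa)$. In a frame with pair $(x,x')$, put
$$\xi=\frac x4,\qquad\xi'=r'x,\qquad r'=\frac{\eta^\top x'}{4\,\eta'^\top x'}\in\Big[\frac16,\frac12\Big].$$
The matrices $G=I-\xi\eta^\top$ and $G'=I-\xi'\eta'^\top$ are bounded and have bounded inverses. They agree on $x'$, and both send $x$ to a positive multiple of itself. The data therefore coincide. Both fix $\mathbf e_2$, whereas $|G\mathbf e_1-G'\mathbf e_1|\ge1/(12\kappa)$. They are thus uniformly far from being proportional.

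3) Draw the pairs independently and uniformly from the four consistent points $(0,\pm1,1)/\sqrt2$ and $(\pm1,0,1)/\sqrt2$. Put $M=33\tau/\varepsilon$ and
$$\eta=\mathbf e_3+w\mathbf e_1,\qquad w=\sum_{j\ge0}\sigma_jM^{-j-1},$$
where the $\sigma_j\in\{0,1\}$ are independent fair bits. Let $\xi_m=\frac18\varepsilon M^{m+2}\mathbf e_2$ while $\varepsilon M^{m+2}\le1$, and $\xi_m=0$ afterwards.

In frame $m$, report the images computed with $w$ truncated after the term $j=m$. This changes $G_mx$ by at most $\varepsilon/6$. Since $|G_mx|\ge1/\sqrt2$, the image noise is at most $\varepsilon$.

Consider a frame with $\xi_m\ne0$. Earlier data do not depend on $\sigma_m$. With probability $1/6$ the current pair is $(0,\pm1,1)/\sqrt2$, and then the current data do not depend on $\sigma_m$ either.

Flipping $\sigma_m$ changes $H_m^{-1}=G_m$ by $\pm\frac18\varepsilon M\mathbf e_2\mathbf e_1^\top$. Suppose that one estimate $\hat H$ had error at most $\tau$ for both values. Since $G_m\mathbf e_2=\mathbf e_2$, we would have $|\hat H\mathbf e_2|\ge1/2$, and so $\varepsilon M/16\le2\tau$. This contradicts the choice of $M$.

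Each such frame therefore has error above $\tau$ with probability at least $1/12$. There are at least $\log(1/\varepsilon)/\log M-2$ of them. The bound holds on average over $w$, and hence for some $w$. ∎

For $\gamma=0$, part 3) matches (17) up to multiplicative and additive constants.

## VI. CONCLUSIONS

We have shown that recursive homography estimation needs neither a good initial estimate nor four simultaneous features. With known group velocity, persistent excitation gives almost global exponential convergence on $\mathrm{SL}(3)$, even from one point at a time. With a gyroscope alone and bounded geometry, two suitably random features per frame suffice for every motion of an uncalibrated camera, and one does not.

These results concern the two observers introduced here and do not describe the stability domain of the innovation in [1]. The constants have not been optimized, and no experiments are reported. Wrong matches, and feature selection that depends on the current estimate in Theorem 1, are outside the analysis.
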